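\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\def\Xb{\mathbf{X}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\Xcal{\mathcal{X}}
\def\Ncal{\mathcal{N}}
\def\Ccal{\mathcal{C}}
\def\Rcal{\mathcal{R}}
\def\Ibb{\mathbb{I}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\ee{\mathrm{e}}
\def\eps{\varepsilon}
\def\Om{\bar{\Omega}}
\DeclareMathOperator{\osc}{osc}

\title{Truncation of Tree Ensembles:\\ Tight Guarantees at a Size Independent of the Number of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard mixed-integer model for maximizing the prediction of a tree ensemble has two constraints per split. Mi\v{s}i\'{c} (2020) proved that cutting all $T$ trees at depth $k$, which leaves up to $T2^k$ splits, costs at most an easily computed amount $E_k$. We generalize this theorem by cutting each tree at its own random depth and correcting the leaf values. For $n$ numeric variables, $O(nk2^k)$ splits then give an error of order $\sum_{j\le k}2^{-(k-j)/2}E_j$, whatever the number of trees. In fixed dimension, a deterministic construction replaces the weights $2^{-(k-j)/2}$ by $2^{-(k-j)}$, up to logarithmic factors. We prove lower bounds that match the first result up to constants in high dimension and the second up to logarithms; they hold even if the splits of each tree may be re-arranged. In particular, when $E_j\le 2^{-\alpha j}$ with $0<\alpha<1/2$, the worst-case number of splits needed for error $\eps$ is $\Theta(\min\{T,n\log(1/\eps)\}\,\eps^{-1/\alpha})$ for all $T$ and all $n\ge2$.

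\medskip\noindent\emph{Key words}: tree ensembles; mixed-integer optimization; depth truncation; multilevel Monte Carlo; discrepancy.
\end{abstract}

\section{Introduction}

A decision tree predicts an outcome from variables $\Xb=(X_1,\dots,X_n)$ by asking a sequence of yes/no queries, called splits, each about one variable. A tree ensemble, such as a random forest or a boosted model, is a weighted sum of $T$ such trees. When $\Xb$ describes a decision, for instance a price list or a molecule, one wants the value of $\Xb$ with the highest prediction.

\citet{misic} formulated this task as a mixed-integer optimization (MIO) problem whose size is governed by the number of splits. To shrink it, he proposed ignoring all splits below a depth $d$. His main theorem bounds the resulting loss by a quantity that we call $E_d$: the sum, over the trees, of the largest weighted spread of leaf values left unresolved by the cut. The truncated model still has up to $T(2^d-1)$ splits, so the price of a given guarantee grows linearly with the number of trees.

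In this paper, we ask how many splits such a guarantee really requires. Under a common cut, the errors of the trees may all point in the same direction. We arrange for them to cancel, by letting a few deep trees compensate for many shallow ones. Our results are as follows.
\begin{enumerate}
\item We prove a random depth approximation theorem (Theorem~\ref{thm:random}) that contains the theorem of \citet{misic} as a special case and needs no further assumption on the ensemble. For numeric variables, it gives an error of at most $E_k+4\sum_{j<k}2^{-(k-j)/2}E_j$ with $81nk2^k$ splits. Alternatively, within the worst-case size of the depth $d+1$ model, it gives an error of $E_k+O(\sqrt{\log T/T})\,E_d$ for any fixed $n$, $d$ and $k>d$.
\item We give a deterministic construction for numeric variables (Theorem~\ref{thm:det}), which improves the factor $\sqrt{\log T/T}$ to $\log^{2n}T/T$.
\item We prove lower bounds (Theorem~\ref{thm:lower} and Proposition~\ref{prop:lowdim}). In the worst case, a common cut at depth $k$ is optimal up to constants as long as $T=O(nk)$. Past this threshold, our first construction is optimal up to constants in high dimension, and the second is optimal up to logarithms in fixed dimension. These bounds also give a worst-case answer to a question of \citet{misic} about re-arranging splits.
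\item We determine the optimal size when $E_j$ decays at a moderate geometric rate (Corollary~\ref{cor:rate}). We show that selecting a subset of trees, as in \citet{bhp}, and then truncating at a common depth can miss this size by a polynomial factor.
\end{enumerate}

Section~\ref{sec:lit} reviews related work. Section~\ref{sec:model} sets up the model and states the two approximation theorems, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the electronic companion that follows the references.

\section{Literature review}\label{sec:lit}

Much of the work after \citet{misic} concerns exact solution. \citet{mistry} design a branch-and-bound method for boosted trees, while \citet{bp} and \citet{krt} strengthen the linear relaxation. Our constructions return ordinary tree ensembles, so these methods can be applied to their output.

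The closest paper on approximation is \citet{bhp}. It shows that optimizing over a random subset of the trees of a forest is near-optimal, and that for axis-aligned trees a subset of sublinear size is enough. The idea of sampling to reduce the dependence on $T$ is therefore theirs. We sample the levels of the trees at different rates, and Proposition~\ref{prop:lowdim}(b) shows that this achieves what no selection of whole trees can. A different approximation, based on upper bounding the ensemble, is studied by \citet{pt}.

There is also a literature on compressing ensembles for prediction. \citet{painsky} subsample trees and quantize their leaves, and \citet{forestprune} choose a depth for each tree by minimizing a regularized training loss. Other methods preserve the decisions of a classifier exactly \citep{vidal,pace}. We need an a priori bound on both the size and the error at every point, since the optimizer may lie far from the data. We are not aware of earlier matching upper and lower bounds of this kind for truncation.

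Our tools are borrowed from other fields. Sampling fine corrections less often than coarse ones is the principle of multilevel Monte Carlo \citep{heinrich,giles}, and our randomly stopped sum is the estimator of \citet{mcleish} and \citet{rhee}. We make it uniform in $\Xb$ by a bracketing argument of the kind used for empirical processes. The deterministic construction combines the rounding theorem of \citet{beckfiala} with dyadic boxes, as \citet{beck} did for the discrepancy of rectangles. The lower bounds adapt the Riesz product proof by \citet{temlyakov} of the small ball inequality of \citet{talagrand}; see \citet{bilyk} for an account of that inequality.

\section{Model}\label{sec:model}

Sections~\ref{sec:background} and~\ref{sec:mio} fix notation and recall the known guarantee. Sections~\ref{sec:random} and~\ref{sec:det} present the randomized and deterministic constructions.

\subsection{Background}\label{sec:background}

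Let $\Xcal=\prod_{i=1}^n\Xcal_i$, and let $\Ncal$ and $\Ccal$ index the numeric and categorical variables. Splits on $i\in\Ncal$ test whether $X_i\le a$, and $K_i$ is the number of distinct split points $a$ in the ensemble. Splits on $i\in\Ccal$ test membership in a subset of $\Xcal_i$, and $K_i=|\Xcal_i|$. Tree $t$ has weight $\lambda_t\ge0$, prediction function $f_t$ and value $p_{t,\ell}$ at leaf $\ell$. The problem is to find
\[
Z^*=\max_{\Xb\in\Xcal}F(\Xb),\qquad F=\sum_{t=1}^T\lambda_tf_t .
\]

The \emph{level} of a node is its number of proper ancestors. Cutting a tree at depth $d$ means keeping its splits at levels $0,\dots,d-1$. We write $\Om_d$ for the set of all such splits in the ensemble, so that $|\Om_d|\le T(2^d-1)$. Let $\nu_{t,j}(\Xb)$ be the node of tree $t$ that $\Xb$ reaches after $j$ splits, or its leaf if that comes earlier.

For a node $\nu$ of tree $t$, let $I_\nu$ be the smallest closed interval containing $\lambda_tp_{t,\ell}$ for all leaves $\ell$ of the subtree rooted at $\nu$, and let $|I_\nu|$ be its length. Define
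\[
a_{t,j}=\max\{|I_\nu| : \nu\text{ is at level $j$ of tree $t$}\},\qquad E_j=\sum_{t=1}^Ta_{t,j},
\]
with $\max\emptyset=0$. The intervals along a path are nested, so $a_{t,j}$ and $E_j$ are nonincreasing in $j$. For $d\ge1$, $E_d$ is the quantity written $\sum_t\lambda_t\Delta_t$ by \citet{misic}. The function $U_d(\Xb)=\sum_t\max I_{\nu_{t,d}(\Xb)}$ satisfies
\begin{equation}\label{eq:U}
U_d-E_d\le F\le U_d .
\end{equation}

\subsection{Optimization model}\label{sec:mio}

\citet{misic} encodes $\Xb$ by a binary vector $\xb$ in such a way that the answer $x_s\in\{0,1\}$ to each split $s$ is linear in $\xb$. Let $\mathbf{left}(s)$ and $\mathbf{right}(s)$ be the leaves under the ``yes'' and ``no'' branches of $s$. For a set $\Om$ of splits and coefficients $\tilde p_{t,\ell}$, consider
\begin{equation}\label{eq:mio}
\begin{aligned}
\underset{\xb,\ \yb\ge\mathbf 0}{\text{maximize}}\quad&\sum_{t}\sum_{\ell}\tilde p_{t,\ell}\,y_{t,\ell}\\
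\text{subject to}\quad&\sum_{\ell}y_{t,\ell}=1\quad\text{for each tree }t,\\
&\sum_{\ell\in\mathbf{left}(s)}y_{t,\ell}\le x_s,\quad\sum_{\ell\in\mathbf{right}(s)}y_{t,\ell}\le1-x_s\quad\text{for each $s\in\Om$ in tree }t,\\
&\xb\text{ encodes a point }\Xb\in\Xcal .
\end{aligned}
\end{equation}
The depth $d$ approximation takes $\Om=\Om_d$ and $\tilde p_{t,\ell}=\lambda_tp_{t,\ell}$, and it maximizes $U_d$. If $Z^*_{MIO,d}$ is its optimal value and $\hat\Xb$ is an optimal decision, Theorem~1 of \citet{misic} states that
\begin{equation}\label{eq:misic}
Z^*_{MIO,d}-E_d\le F(\hat\Xb)\le Z^*\le Z^*_{MIO,d}.
\end{equation}

We keep formulation~\eqref{eq:mio} and choose its data differently. Let $\Om$ be any set of splits that is closed under taking ancestors. A \emph{pruning} is a function $G=\sum_tg_t$, where $g_t$ is tree $t$ cut back to $\Om$, with arbitrary real values at its terminal nodes. Its \emph{size} is $|\Om|$. If $\tilde p_{t,\ell}$ is the value of the terminal node above $\ell$, then~\eqref{eq:mio} maximizes $G$. After merging leaves with the same terminal node and removing constant trees, the problem has $2|\Om|$ split constraints and at most $2|\Om|$ continuous variables.

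Suppose that $G-\gamma\le F\le G$ on $\Xcal$. If $\hat\Xb$ maximizes $G$ over a nonempty set $\Xcal'\subseteq\Xcal$, then
\begin{equation}\label{eq:chain}
\max_{\Xcal'}G-\gamma\le F(\hat\Xb)\le\max_{\Xcal'}F\le\max_{\Xcal'}G .
\end{equation}
Conversely, \eqref{eq:chain} for all singletons $\Xcal'$ implies $G-\gamma\le F\le G$. Write $\osc\Phi=\sup\Phi-\inf\Phi$, and call $\osc(F-G)$ the \emph{gap} of $G$. The gap is thus the best $\gamma$ for which $G$, shifted by a constant, gives a guarantee of the form~\eqref{eq:misic} under arbitrary side constraints. By~\eqref{eq:U}, the depth $d$ approximation has size $|\Om_d|$ and gap at most $E_d$.

\subsection{Random depth approximation}\label{sec:random}

Fix a base depth $d\ge0$, to which all trees are kept, and a target depth $k\ge d$. Let
\[
\Gamma_{d,k}=\sum_{j=d}^{k-1}2^{-(k-j)/2}E_j\ \le\ (1+\sqrt2)E_d .
\]
For $j<k$, let $\phi_{t,j}(\Xb)$ be the midpoint of $I_{\nu_{t,j}(\Xb)}$, and let $\phi_{t,k}(\Xb)=\max I_{\nu_{t,k}(\Xb)}$. Then $U_k=\sum_t\phi_{t,k}$. The following procedure estimates $U_k$ without bias. Its parameter $m>0$ is a budget, measured in full trees of depth $k$.

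\begin{alg}[random depth truncation]\label{alg:random}
If $\Gamma_{d,k}=0$, return $G=U_d$. Otherwise, perform the following steps independently for each tree $t$, and return $G=\sum_tg_t$.
\begin{enumerate}
\item For $d\le j<k$, set $\pi_{t,j}=\min\{1,\ m\,2^{(k-j)/2}a_{t,j}/\Gamma_{d,k}\}$.
\item Draw $\omega_t$ uniformly from $(0,1)$, and cut the tree at depth $D_t=d+|\{j:\omega_t\le\pi_{t,j}\}|$.
\item Assign to the cut tree the values $g_t=\phi_{t,d}+\sum_{j=d}^{D_t-1}(\phi_{t,j+1}-\phi_{t,j})/\pi_{t,j}$.
\end{enumerate}
\end{alg}

The procedure needs one upward pass through each tree, to find the intervals, and one downward pass, to find the new values. Our main result is the following guarantee.

\begin{theorem}\label{thm:random}
Let $0\le d\le k$, $m>0$ and $0<\delta<1$. Define
\begin{align*}
H&=\ln\frac4\delta+\sum_{i\in\Ccal}\ln K_i+\min\Big\{\sum_{i\in\Ncal}\ln(1+K_i),\ \ n\ln\Big(1+\frac{3km2^k}{n}\Big)\Big\},\\
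\rho&=\Gamma_{d,k}\Big(\sqrt{\frac{H}{2m}}+\frac{6H}{m}\Big).
\end{align*}
With probability at least $1-\delta$, the pruning $G$ returned by Algorithm~\ref{alg:random} has size at most $|\Om_d|+(2m+H)2^k$ and satisfies $|G-U_k|\le\rho$ on all of $\Xcal$. In that event its gap is at most $E_k+2\rho$, and if $\hat\Xb$ maximizes $G$ and $\bar Z=G(\hat\Xb)+\rho$, then
\[
\bar Z-(E_k+2\rho)\le F(\hat\Xb)\le Z^*\le\bar Z .
\]
\end{theorem}

The proof is in Section~\ref{ec:random}. For $k=d$, we have $\rho=0$ and $G=U_d$, and we recover~\eqref{eq:misic}. For $d=0$, the second term of the minimum bounds the size without reference to $T$ or to the number of split points. The probability refers only to the draws $\omega_t$. The ensemble is arbitrary, so boosted trees are covered as well as random forests. Two choices of $m$ are of particular interest.

\begin{corollary}\label{cor:main}
Let $0\le d<k$.
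\begin{enumerate}
\item[(a)] Suppose that all variables are numeric, and take $m=36nk$. With probability at least $1-\ee^{-nk}$, the size of $G$ is at most $|\Om_d|+81nk2^k$ and its gap is at most $E_k+4\Gamma_{d,k}$.
\item[(b)] Take $m=T2^{d-k}/3$, and suppose that $\tau=3\cdot2^{k-d}H/T\le1$. With probability at least $1-\delta$, the size of $G$ is at most $|\Om_d|+T2^d$ and its gap is at most $E_k+33\sqrt\tau\,E_d$.
\end{enumerate}
\end{corollary}

To interpret part (a), suppose that $E_j\le2^{\alpha(k-j)}E_k$ for all $j<k$ and a fixed $\alpha<1/2$. Then $\Gamma_{0,k}=O(E_k)$, and we obtain the depth $k$ guarantee, up to a constant, with $T$ replaced by $O(nk)$ in the size.

Part (b) compares the two theorems at the same worst-case size. Spending $T2^d$ further splits on one more level improves~\eqref{eq:misic} from $E_d$ to $E_{d+1}$, which may be no improvement at all. Spending them through Algorithm~\ref{alg:random} gives $E_k+O(\sqrt{\log T/T})E_d$ when the variables and the parameters $d$, $k$ and $\delta$ are fixed. If the trees have depth at most $k$, this is a vanishing fraction of $E_d$.

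\subsection{Deterministic approximation}\label{sec:det}

The guarantee~\eqref{eq:misic} holds with certainty, while Theorem~\ref{thm:random} can fail with a small probability. When there are few variables, we can remove the randomness and also improve the rate. Let
\[
\Lambda_{d,k}=\sum_{s\in\Om_k\setminus\Om_d}|I_s|\ \le\ \sum_{j=d}^{k-1}2^jE_j .
\]

\begin{theorem}\label{thm:det}
Suppose that all variables are numeric. Let $0\le d<k$, let $N\ge1$ be an integer, and put $L=\lceil\log_2(2N+1)\rceil$. There is a pruning $G$ of size at most $|\Om_d|+2(k-d)N$ such that
\[
|G-U_k|\le\rho':=6(3L^2)^n\,\Lambda_{d,k}/N\quad\text{on }\Xcal .
\]
Its gap is therefore at most $E_k+2\rho'$. It can be computed deterministically, with a number of arithmetic operations polynomial in $(2L)^n$ and the size of the ensemble.
\end{theorem}

The proof (Section~\ref{ec:det}) writes $U_k$ as a combination of indicators of boxes and rounds most of the coefficients to zero. Taking $N=\lfloor T2^{d-1}/(k-d)\rfloor$ respects the size bound of Corollary~\ref{cor:main}(b), and gives a gap of $E_k+O(\log^{2n}T/T)E_d$ for fixed $n$, $d$ and $k$. Note also that $\Lambda_{d,k}$ charges each split for its own spread, whereas $E_j$ uses the worst spread on a level.

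\section{Lower bounds}\label{sec:lower}

We now examine how far these guarantees are from the best possible. Section~\ref{sec:rearranged} addresses Theorem~\ref{thm:random}. Section~\ref{sec:lowdim} addresses Theorem~\ref{thm:det} and the selection of whole trees.

\subsection{Re-arranged ensembles}\label{sec:rearranged}

\citet{misic} asked whether his bound could be tightened by re-arranging the splits of each tree before truncation. We allow this freedom, and more. A \emph{re-arrangement} is a function $G=\sum_tg_t$ in which $g_t$ is any decision tree, with any leaf values, all of whose queries occur somewhere in tree $t$. Its size is its total number of splits. Every pruning is a re-arrangement.

\begin{theorem}\label{thm:lower}
The following hold for ensembles on $n$ numeric variables with trees of depth at most $k+1$.
\begin{enumerate}
\item[(a)] Let $n\ge2$, $k\ge1$ and $1\le T\le k\lfloor n/2\rfloor$. There is an ensemble of $T$ trees with $E_0=\dots=E_k=1$ for which every re-arrangement of size $N$ has gap at least $1-8N/(T2^k)$.
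\item[(b)] Let $r\ge1$ be an integer, and suppose that $k/2+r\le d\le k$ and $2^{k-d}\le\binom{\lfloor n/4\rfloor}{r}$. Let $e_d\ge\dots\ge e_k\ge0$ be arbitrary, and put $N_0=2^{-r-8}nk2^k$. There is an ensemble of at most $nk2^{k-d}$ trees, with $E_j=e_{\max\{j,d\}}$ for $0\le j\le k$, for which every re-arrangement of size at most $N_0$ has gap at least
\begin{equation}\label{eq:lower}
\frac{3^{-r}}{14}\,(E_k+\Gamma_{d,k}).
\end{equation}
\item[(c)] In part (b), given any family of at most $2^{N_0}$ functions on $\mathbb R^n$, the ensemble can be chosen so that every function in the family also has gap at least~\eqref{eq:lower}.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ec:lower}. By part (a), a gap of $E_k/2$ can require $T2^k/16$ splits when $T\le k\lfloor n/2\rfloor$. In this range, neither re-arranging nor reweighting improves the worst case of~\eqref{eq:misic} beyond constant factors in size and gap.

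For the ensembles of part (b), Corollary~\ref{cor:main}(a) gives size at most $82nk2^k$ and gap at most $E_k+4\Gamma_{d,k}$. Both match the lower bound up to factors depending only on $r$, for every sequence $e_d,\dots,e_k$. In particular, the weights $2^{-(k-j)/2}$ are the correct ones in this range. Part (c) extends the bound to any approximation scheme, based on trees or not, whose output is described by $N_0$ bits.

For geometrically decaying $E_j$, the upper and lower bounds meet in every dimension $n\ge2$.

\begin{corollary}\label{cor:rate}
Fix $0<\alpha<1/2$, and let $n\ge2$, $T\ge1$ and $0<\eps\le1/8$. Consider all ensembles of at most $T$ trees on $n$ numeric variables with $E_j\le2^{-\alpha j}$ for all $j$. The smallest size that suffices for each of them to have a pruning with gap at most $\eps$ is
\[
\Theta\big(\min\{T,\ n\log(1/\eps)\}\ \eps^{-1/\alpha}\big),
\]
with constants depending only on $\alpha$. The same is true for re-arrangements.
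\end{corollary}

For this class, the size that~\eqref{eq:misic} provides is of order $T\eps^{-1/\alpha}$.

\subsection{Fixed dimension and tree selection}\label{sec:lowdim}

Call a pruning \emph{uniform} if each tree is either replaced by a constant or cut at one common depth. This covers every way of selecting and reweighting whole trees, with or without a subsequent depth truncation.

\begin{proposition}\label{prop:lowdim}
\begin{enumerate}
\item[(a)] For integers $j\ge0$ and $N\ge1$, there is an ensemble on one numeric variable with $E_0=\dots=E_j=1$ and $E_{j+1}=0$ for which every tree ensemble with at most $N$ splits has gap at least $\frac12\min\{1,2^j/N\}$.
\item[(b)] For fixed $0<\alpha<1/2$ and any $0<\eps\le1/8$, there is an ensemble on two numeric variables with $E_j\le2^{-\alpha j}$ for all $j$ for which every uniform pruning with gap at most $\eps$ has size $\Omega(\eps^{-1-1/\alpha})$.
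\end{enumerate}
\end{proposition}

To compare part (a) with Theorem~\ref{thm:det}, fix $n$ and a nonincreasing sequence $e_j\ge0$, and consider the ensembles with $E_j\le e_j$ for all $j$. Put $B(N)=\sup_je_j\min\{1,2^j/N\}$. By part (a) and scaling, the worst-case gap with $N$ splits is at least $B(N)/2$. For $N\ge2$, Theorem~\ref{thm:det} with $d=0$ and $k=\lceil\log_2N\rceil$ attains a gap of $O(B(N)\log^{2n+1}N)$ with $O(N\log N)$ splits. It is therefore optimal up to logarithmic factors for every such sequence.

On the ensemble of part (b), Algorithm~\ref{alg:random} needs only $O(\eps^{-1/\alpha}\log(1/\eps))$ splits. Letting the depth vary from tree to tree thus saves a factor of order $1/(\eps\log(1/\eps))$ over any uniform pruning.

\section{Conclusion}\label{sec:conclusion}

In the worst case, a common cut at depth $k$ is the right way to truncate up to about $nk$ trees. Larger ensembles admit approximations whose size does not depend on $T$, and these can be optimized with the same MIO formulation.

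Our results have limits. The constants are not optimized, and Corollary~\ref{cor:main}(a) saves splits only when $T$ exceeds a sizeable multiple of $nk$. We bound the size of the model, and have not measured solution times. The lower bounds concern guarantees that remain valid under side constraints. Finally, the exact logarithmic factors in fixed dimension, and the transition between the regimes of Theorems~\ref{thm:random} and~\ref{thm:det}, are not determined here.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\begin{center}{\Large\bf Electronic companion}\end{center}

\section{Proofs}

\subsection{Auxiliary results}

We use three standard facts.

\begin{lemma}\label{lem:tail}
Let $Y_1,\dots,Y_T$ be independent random variables, and let $b,H>0$.
\begin{enumerate}
\item[(i)] If $\Ebb Y_t=0$, $|Y_t|\le b$ and $\sum_t\Ebb Y_t^2\le v$, then $\Pbb\big(|\sum_tY_t|>\sqrt{2vH}+\tfrac23bH\big)\le2\ee^{-H}$.
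\item[(ii)] If $0\le Y_t\le b$ and $\sum_t\Ebb Y_t\le\mu$, then $\Pbb\big(\sum_tY_t>(\ee-1)\mu+bH\big)\le\ee^{-H}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Bernstein's inequality \citep[Chapter~2]{blm}. For (ii), convexity gives $\Ebb\,\ee^{Y_t/b}\le1+(\ee-1)\Ebb Y_t/b\le\exp((\ee-1)\Ebb Y_t/b)$. Multiply over $t$ and apply Markov's inequality.
\end{proof}

A finite set of \emph{cuts} $c_1<\dots<c_l$ divides $\mathbb R$ into the \emph{slabs} $(-\infty,c_1],(c_1,c_2],\dots,(c_l,\infty)$. The answer to a query $X_i\le a$ is constant on a slab unless $a$ is interior to it.

\begin{lemma}\label{lem:grid}
Let $K$ points of $\mathbb R$ carry nonnegative weights with sum $W$, and let $\theta>0$. There is a set of at most $\min\{K,W/\theta\}$ cuts such that the interior of each slab has weight at most $\theta$.
\end{lemma}
\begin{proof}
Scan the points from left to right. Cut at a point as soon as the weight accumulated since the previous cut, including that point, is at least $\theta$.
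\end{proof}

\begin{lemma}[\citealp{beckfiala}]\label{lem:bf}
Let $\mathcal A$ be a list of subsets of a finite set $V$, with each element in at most $\kappa$ of them. For any $\zeta\in\mathbb R^V$, one can find, with polynomially many arithmetic operations, integers $\tilde\zeta_\nu\in\{\lfloor\zeta_\nu\rfloor,\lceil\zeta_\nu\rceil\}$ such that $|\sum_{\nu\in A}(\tilde\zeta_\nu-\zeta_\nu)|\le\kappa$ for all $A\in\mathcal A$.
\end{lemma}
\begin{proof}
Call a set active if more than $\kappa$ of its coordinates are fractional. While fractional coordinates remain, they outnumber the active sets. We can therefore move them along a line that preserves all active sums until one more becomes an integer, and then freeze it. After a set becomes inactive, its sum changes by at most $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{ec:random}

If $|G-U_k|\le\rho$, then~\eqref{eq:U} gives $(G+\rho)-(E_k+2\rho)\le F\le G+\rho$. The last sentence of the theorem then follows from~\eqref{eq:chain}, so it remains to bound $|G-U_k|$ and the size.

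Write $\Gamma=\Gamma_{d,k}$. If $\Gamma=0$, then $d=k$ or $E_d=0$, and in both cases $G=U_d=U_k$. Assume that $\Gamma>0$ and put $\theta=\Gamma/m$. We may take $\Xcal_i=\mathbb R$ for $i\in\Ncal$.

\medskip\noindent\textbf{Error at one point.}
Fix $t$, and drop it from the subscripts of $\phi$, $\pi$ and $a$. Let $k_t$ be the first $j\in\{d,\dots,k-1\}$ with $a_j=0$, or $k$ if there is none. Then $\phi_{k_t}=\phi_k$ and $\pi_d\ge\dots\ge\pi_{k_t-1}>0$. Set $\pi_{d-1}=\xi_{d-1}=1$ and, for $d\le j<k_t$,
\[
\xi_j=\Ibb\{\omega_t\le\pi_j\}/\pi_j,\qquad\eta_j=\xi_j-\xi_{j-1},\qquad\psi_j=\phi_k-\phi_j .
\]
Since $g_t=\phi_d+\sum_{j=d}^{k_t-1}\xi_j(\phi_{j+1}-\phi_j)$, summation by parts gives
\begin{equation}\label{eq:Y}
Y_t(\Xb):=g_t(\Xb)-\phi_k(\Xb)=\sum_{j=d}^{k_t-1}\psi_j(\Xb)\,\eta_j .
\end{equation}
The value $\phi_k(\Xb)$ lies in $I_{\nu_{t,j}(\Xb)}$, whose midpoint is $\phi_j(\Xb)$. Hence $|\psi_j|\le a_j/2$.

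We have $\Ebb\xi_j=1$, and $\Ebb\xi_i\xi_j=1/\pi_i$ for $i\le j$. It follows that the $\eta_j$ have mean zero and are uncorrelated, with
\[
\Ebb\eta_j^2=1/\pi_j-1/\pi_{j-1}\le1/\pi_j,\qquad|\eta_j|\le1/\pi_j,\qquad\Ebb|\eta_j|\le2 .
\]
If $\pi_j=1$, then $\eta_j=0$. If $\pi_j<1$, then $a_j/\pi_j=\theta2^{-(k-j)/2}$. For every $\Xb$, we therefore have $\Ebb Y_t(\Xb)=0$ and
\begin{equation}\label{eq:moments}
|Y_t(\Xb)|\le\frac\theta2\sum_{l\ge1}2^{-l/2}\le\frac{5\theta}4,\qquad
\sum_t\Ebb Y_t(\Xb)^2\le\frac\theta4\sum_t\sum_{j=d}^{k-1}2^{-(k-j)/2}a_{t,j}=\frac{\theta\Gamma}4 .
\end{equation}

\medskip\noindent\textbf{A coarse grid.}
Give each numeric split $s$ at a level $j<k$ of tree $t$ the weight $w_s=2k\,a_{t,\max\{j,d\}}$. Let $W_i$ be the total weight of the splits on variable $i$. A tree has at most $2^j$ splits at level $j$, and $2^j\le2^k2^{-(k-j)/2}/\sqrt2$ for $j<k$. Thus
\[
\sum_{i\in\Ncal}W_i\le2k\Big(2^dE_d+\sum_{j=d}^{k-1}2^jE_j\Big)\le4k\sum_{j=d}^{k-1}2^jE_j\le3k2^k\Gamma=3km2^k\theta .
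\]
Put $M_i=\min\{K_i,W_i/\theta\}$. By concavity of the logarithm, $\sum_{i\in\Ncal}\ln(1+M_i)$ is at most the minimum that appears in $H$.

For each $i\in\Ncal$, place the weights $w_s$ at the corresponding split points and apply Lemma~\ref{lem:grid}. A \emph{cell} is a product of one slab for each numeric variable and one value for each categorical variable. The cells do not depend on the $\omega_t$, and their number is at most
\begin{equation}\label{eq:cells}
\prod_{i\in\Ccal}K_i\prod_{i\in\Ncal}(1+M_i)\le\frac\delta4\,\ee^H .
\end{equation}
The interior of a slab of variable $i$ has weight at most $\min\{\theta,W_i\}=\theta\min\{1,M_i\}\le\theta\log_2(1+M_i)$. Consequently, the splits in $\Om_k$ whose answer is not constant on a given cell have total weight at most $\theta H/\ln2$.

\medskip\noindent\textbf{Variation within a cell.}
Choose a point $\Xb_Q$ in each cell $Q$, and let
\[
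V_{t,Q}=\max_{\Xb\in Q}|Y_t(\Xb)-Y_t(\Xb_Q)|\le5\theta/2 .
\]
If $\nu_{t,k}$ is constant on $Q$, then $V_{t,Q}=0$. Otherwise, all points of $Q$ follow the same path in tree $t$ up to a numeric split $s$, at some level $j<k$, whose answer is not constant on $Q$. We claim that
\[
|\psi_i(\Xb)-\psi_i(\Xb_Q)|\le a_{t,\max\{j,d\}}\qquad\text{for }\Xb\in Q\text{ and }d\le i<k_t .
\]
If $i\le j$, then $j\ge d$, the function $\phi_i$ is constant on $Q$, and $\phi_k$ maps $Q$ into $I_s$. The difference is then at most $a_{t,j}$. If $i>j$, the difference is at most $2\max|\psi_i|\le a_{t,i}\le a_{t,\max\{j,d\}}$. This proves the claim.

By~\eqref{eq:Y} and $\Ebb|\eta_i|\le2$, the claim gives $\Ebb V_{t,Q}\le w_s$. Summing over the trees, we obtain $\sum_t\Ebb V_{t,Q}\le\theta H/\ln2$.

\medskip\noindent\textbf{Uniform error.}
Fix $Q$. By Lemma~\ref{lem:tail} and~\eqref{eq:moments}, with probability at least $1-3\ee^{-H}$ we have both
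\[
\Big|\sum_tY_t(\Xb_Q)\Big|\le\sqrt{\theta\Gamma H/2}+\tfrac56\theta H
\quad\text{and}\quad
\sum_tV_{t,Q}\le\Big(\frac{\ee-1}{\ln2}+\frac52\Big)\theta H\le5\theta H .
\]
By~\eqref{eq:cells}, these bounds hold for all cells at once with probability at least $1-3\delta/4$. In that event, $|G-U_k|=|\sum_tY_t|\le\sqrt{\theta\Gamma H/2}+6\theta H=\rho$ everywhere.

\medskip\noindent\textbf{Size.}
The numbers of splits that the trees keep outside $\Om_d$ are independent, and each is at most $2^k$. Their expected sum is at most
\[
\sum_t\sum_{j=d}^{k-1}2^j\pi_{t,j}\le\frac m\Gamma\sum_{j=d}^{k-1}2^j2^{(k-j)/2}E_j=m2^k .
\]
By Lemma~\ref{lem:tail}(ii), the sum exceeds $(2m+H)2^k$ with probability at most $\ee^{-H}\le\delta/4$. The total failure probability is at most $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

For (a), take $\delta=\ee^{-nk}$. Since $k\le2^{k-1}$, we have $1+3km2^k/n=1+108k^22^k\le1+27\cdot8^k\le\ee^{6k}$. Hence $H\le\ln4+7nk\le9nk=m/4$. This gives $2m+H\le81nk$ and $2\rho\le(2^{-1/2}+3)\Gamma_{d,k}\le4\Gamma_{d,k}$.

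For (b), we have $\tau=H/m\le1$. Hence $(2m+H)2^k\le3m2^k=T2^d$, and $2\rho\le(1+\sqrt2)(\sqrt2+12)\sqrt\tau\,E_d\le33\sqrt\tau\,E_d$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{ec:det}

We may take $\Xcal=\mathbb R^n$. The points whose path visits a node $\nu$ form a box $B_\nu$, that is, a product of intervals $(l_i,u_i]$ with possibly infinite endpoints. Let $V$ be the set of nodes at levels $d+1,\dots,k$, over all trees, with $B_\nu\ne\emptyset$. For $\nu\in V$ at level $j$ of tree $t$, let $c_\nu$ be the constant value of $\phi_{t,j}-\phi_{t,j-1}$ on $B_\nu$. Telescoping gives
\[
U_k=\sum_t\phi_{t,d}+\sum_{\nu\in V}c_\nu\Ibb_{B_\nu}.
\]
If $s$ is the parent of $\nu$, then $|c_\nu|\le|I_s|/2$. Therefore $\sum_\nu|c_\nu|\le\Lambda:=\Lambda_{d,k}$.

Put $\kappa=2(2L)^n$, and note that $L\ge2$. If $\Lambda=0$ or $N<\kappa$, then $G=\sum_t\phi_{t,d}$ has error at most $\Lambda\le\rho'$, and we are done. Otherwise, set $\theta=\Lambda/N$ and $\zeta_\nu=|c_\nu|/\theta$, so that $\sum_\nu\zeta_\nu\le N$.

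\medskip\noindent\textbf{Construction.}
For each variable $i$, place weight $\zeta_\nu$ at each finite endpoint of the $i$th side of each $B_\nu$. The total is at most $2N$. Lemma~\ref{lem:grid} yields at most $2N+1\le2^L$ slabs, each with interior weight at most $1$. Number them in order, starting from $1$.

A \emph{dyadic range} is a subset of $\{1,\dots,2^L\}$ of the form $\{a2^b+1,\dots,(a+1)2^b\}$, with integers $a,b\ge0$. A \emph{dyadic box} is a product of $n$ dyadic ranges, regarded as a set of grid cells. Any range of consecutive indices is a disjoint union of at most $2L$ dyadic ranges, and each index lies in $L+1$ of them. Let $B_\nu^\circ$ be the union of the cells contained in $B_\nu$, and fix a partition of it into at most $(2L)^n$ dyadic boxes.

Apply Lemma~\ref{lem:bf} to $\zeta$ and the following subsets of $V$:
\begin{enumerate}
\item[(i)] for each dyadic box that is used and each sign, the nodes $\nu$ whose partition contains that box and whose $c_\nu$ has that sign;
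\item[(ii)] for each variable $i$ and each of its slabs, the nodes $\nu$ for which the $i$th side of $B_\nu$ has an endpoint interior to that slab;
\item[(iii)] the set $V$.
\end{enumerate}
Each node lies in at most $(2L)^n+2n+1\le\kappa$ of these sets, which also gives the bound on the number of operations. Define
\[
G=\sum_t\phi_{t,d}+\theta\sum_{\nu\in V}\operatorname{sgn}(c_\nu)\,\tilde\zeta_\nu\,\Ibb_{B_\nu}.
\]

\medskip\noindent\textbf{Size.}
The $\tilde\zeta_\nu$ are nonnegative integers. By (iii), their sum is at most $N+\kappa\le2N$. Keep $\Om_d$ and all proper ancestors of the nodes with $\tilde\zeta_\nu\ne0$. Each such node adds at most $k-d$ splits, and $G$ is a pruning on the resulting set.

\medskip\noindent\textbf{Error.}
Fix $\Xb$. The quantity $(G(\Xb)-U_k(\Xb))/\theta$ is the sum of $\operatorname{sgn}(c_\nu)(\tilde\zeta_\nu-\zeta_\nu)$ over the nodes with $\Xb\in B_\nu$ and $c_\nu\ne0$. Among these nodes, those with $\Xb\in B_\nu^\circ$ form a disjoint union of at most $2(L+1)^n$ sets of type (i). They contribute at most $2(L+1)^n\kappa$ in absolute value.

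If $\Xb\in B_\nu\setminus B_\nu^\circ$, then $\nu$ belongs to one of the $n$ sets of type (ii) given by the slabs of $\Xb$. On each of these sets, $\zeta$ sums to at most $1$, and so $\tilde\zeta$ sums to at most $1+\kappa$. These nodes contribute at most $n(2+\kappa)\le2n\kappa\le(L+1)^n\kappa$. Altogether,
\[
|G(\Xb)-U_k(\Xb)|\le3(L+1)^n\kappa\,\theta=6\big(2L(L+1)\big)^n\theta\le\rho' .
\]
The bound on the gap follows from~\eqref{eq:U}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ec:lower}

\noindent\textbf{The ensembles.}
For a dyadic interval $I=(a2^{-i},(a+1)2^{-i}]\subseteq(0,1]$, let $h_I$ equal $-1$ on its left half, $+1$ on its right half and $0$ elsewhere. For a rectangle $R=I\times I'$, put $h_R(u,v)=h_I(u)h_{I'}(v)$. Let $z_1,\dots,z_{n_0}\in\{-1,1\}$ be numeric variables, and write $\chi_S(z)=\prod_{l\in S}z_l$. All integrals and expectations below use the uniform distribution. Enlarging the domain of each variable to $\mathbb R$ can only increase a gap.

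Fix $r\ge0$. Our ensembles consist of \emph{blocks}. The blocks share $z$, but each has its own pair of variables $(u,v)\in(0,1]^2$. A block is specified by an integer $q\ge0$ and by $J$ distinct $r$-element subsets of $\{1,\dots,n_0\}$. For $0\le i\le q$, let $\Rcal_i$ be the partition of $(0,1]^2$ into $2^q$ dyadic rectangles of width $2^{-i}$ and height $2^{-(q-i)}$. The block has one tree $t=(i,S)$ for each such $i$ and each of its sets $S$, with prediction
\[
f_t=\chi_S(z)\sum_{R\in\Rcal_i}\sigma_{t,R}\,h_R(u,v),\qquad\sigma_{t,R}\in\{-1,1\}.
\]
The signs $\sigma$ are arbitrary for now.

Tree $t$ finds the first $i+1$ binary digits of $u$ and the first $q-i+1$ binary digits of $v$ by bisection, and then reads $z_l$ for $l\in S$. It is complete of depth $q+r+2$, and sibling leaves carry opposite values $\pm1$. Thus
\begin{equation}\label{eq:profile}
a_{t,j}=2\lambda_t\ \text{ for }j\le q+r+1,\qquad a_{t,j}=0\ \text{ otherwise.}
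\end{equation}
Let $\mathcal L_t$ be the linear space of functions of the digits and signs that tree $t$ reads. Any decision tree that uses only queries of tree $t$ computes a function in $\mathcal L_t$. For $\Phi_t\in\mathcal L_t$ and $R\in\Rcal_i$, define $\hat\Phi_t(R)=2^q\,\Ebb[\Phi_th_R\chi_S]$. In particular, $\hat f_t(R)=\sigma_{t,R}$.

\begin{lemma}\label{lem:riesz}
Let $\Phi_t\in\mathcal L_t$ for each tree $t$, and let $q_t$ and $J_t$ be the parameters of its block. Then
\[
\osc\sum_t\Phi_t\ \ge\ 2\cdot3^{-r}\sum_t2^{-q_t}J_t^{-1/2}\sum_R|\hat\Phi_t(R)| .
\]
\end{lemma}
\begin{proof}
Fix $z$ and one block. Put $\Psi_i=\sum_S\Phi_{(i,S)}(\cdot,\cdot,z)$, and let $P_R(z)=2^q\int\Psi_ih_R$ for $R\in\Rcal_i$. Define $\beta_i=\sum_{R\in\Rcal_i}\operatorname{sgn}(P_R(z))\,h_R$, so that $|\beta_i|\le1$.

Both $\Psi_i$ and $\beta_i$ depend only on the first $i+1$ digits of $u$ and the first $q-i+1$ digits of $v$. Moreover, $\beta_i$ changes sign when digit $i+1$ of $u$, or digit $q-i+1$ of $v$, is flipped. For a nonempty set $A\subseteq\{0,\dots,q\}$, let $\beta_A=\prod_{i\in A}\beta_i$. Flipping digit $\max A+1$ of $u$ negates $\beta_A$, so $\int\beta_A=0$. This flip preserves $\Psi_i$ if $i<\max A$. Likewise, flipping digit $q-\min A+1$ of $v$ negates $\beta_A$, and it preserves $\Psi_i$ if $i>\min A$. Hence $\int\beta_A\Psi_i=0$ unless $A=\{i\}$.

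It follows that the two products $\prod_i(1+\beta_i)$ and $\prod_i(1-\beta_i)$ are probability densities, and that
\[
\int\Big(\sum_i\Psi_i\Big)\prod_i(1\pm\beta_i)=\sum_i\int\Psi_i\ \pm\ 2^{-q}\sum_i\sum_{R\in\Rcal_i}|P_R(z)| .
\]
For fixed $z$, different blocks depend on different variables, so their oscillations add. For every $z$, we thus have
\begin{equation}\label{eq:osc}
\osc\sum_t\Phi_t\ \ge\ 2\sum_{\text{blocks}}2^{-q}\sum_i\sum_{R\in\Rcal_i}|P_R(z)| .
\end{equation}

Each $P_R$ is a multilinear polynomial in $z$ of degree at most $r$. Its coefficient on $\chi_S$ is $\hat\Phi_{(i,S)}(R)$, because no other set of the block contains $S$. Bonami's lemma states that such a polynomial satisfies $\|P\|_4\le3^{r/2}\|P\|_2$ \citep[Section~9.1]{odonnell}. Together with H\"older's inequality $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, this gives $\|P\|_1\ge3^{-r}\|P\|_2$. By Parseval's identity and the Cauchy--Schwarz inequality,
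\[
\Ebb|P_R(z)|\ge3^{-r}J^{-1/2}\sum_S|\hat\Phi_{(i,S)}(R)| .
\]
Averaging~\eqref{eq:osc} over $z$ completes the proof.
\end{proof}

\noindent\textbf{The effect of $N$ splits.}
Give each pair $(t,R)$ the \emph{mass} $\mu_{t,R}=2\cdot3^{-r}2^{-q_t}J_t^{-1/2}\lambda_t$. Let $G=\sum_tg_t$ be a re-arrangement of size $N$. Each $g_t$ is a constant plus a linear combination of box indicators, one for the left child of each of its splits. The integral of $h_I$ over an interval vanishes unless an endpoint of that interval is interior to $I$. A box indicator therefore has a nonzero coefficient for at most four rectangles of $\Rcal_i$, and a constant has none. So $\hat g_t(R)\ne0$ for at most $4N$ pairs $(t,R)$. Lemma~\ref{lem:riesz}, applied to $\Phi_t=\lambda_tf_t-g_t$, now gives
\begin{equation}\label{eq:mass}
\osc(F-G)\ \ge\ \sum_{t,R}\mu_{t,R}-4N\max_{t,R}\mu_{t,R}.
\end{equation}

\medskip\noindent\textbf{Part (a).}
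Take $r=n_0=0$ and $\lfloor n/2\rfloor$ blocks with $q=k-1$ and $J=1$. Retain $T$ of their $k\lfloor n/2\rfloor$ trees, each with weight $1/(2T)$. For the other trees, put $\Phi_t=0$ in Lemma~\ref{lem:riesz}. By~\eqref{eq:profile}, $E_0=\dots=E_k=1$. There are $T2^{k-1}$ pairs, each of mass $1/(T2^{k-1})$, and~\eqref{eq:mass} is the required bound.

\medskip\noindent\textbf{Part (b).}
Put $w_k=e_k$ and $w_j=e_j-e_{j+1}$ for $d\le j<k$. Let $\gamma_j=3^{-r}2^{-(k-j)/2}w_j$ and $\gamma=\sum_{j=d}^k\gamma_j$. Collecting the coefficient of each $e_j$ shows that
\begin{equation}\label{eq:gamma}
\frac\gamma4\ \ge\ \frac{1-2^{-1/2}}4\,3^{-r}\sum_{j=d}^k2^{-(k-j)/2}e_j\ \ge\ \frac{3^{-r}}{14}\sum_{j=d}^k2^{-(k-j)/2}e_j .
\end{equation}
If $\gamma=0$, all $e_j$ vanish and a constant tree proves (b) and (c). Assume that $\gamma>0$.

Let $n_0=\lfloor n/4\rfloor$. For each $j$ with $w_j>0$, form a group of $b_j=\lceil n\gamma_j/(8\gamma)\rceil$ blocks with $q=j-r-1$ and $J=2^{k-j}$. The hypotheses ensure that $q+1\ge k/2>0$ and that $J$ distinct $r$-element sets exist. Give all trees of the group the weight $\lambda$ defined by $2\lambda\,b_j(q+1)J=w_j$.

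Since $2^{k-d}\le\binom{n_0}r\le2^{n_0-1}$, there are at most $k-d+1\le n/4$ groups, and hence at most $n/8+n/4=3n/8$ blocks. The ensemble thus uses at most $3n/4+n_0\le n$ variables and at most $nk2^{k-d}$ trees. By~\eqref{eq:profile}, group $j$ has depth $j+1$ and contributes $w_j$ to each of $E_0,\dots,E_j$. Therefore $E_i=e_{\max\{i,d\}}$ for $i\le k$, and the right side of~\eqref{eq:gamma} equals~\eqref{eq:lower}.

The pairs of group $j$ have equal masses, with sum $\gamma_j$. Their number is
\[
b_j(q+1)J2^q\ \ge\ \frac{n\gamma_j}{8\gamma}\cdot\frac k2\cdot2^{k-r-1}=\frac{8N_0\gamma_j}\gamma .
\]
The total mass is thus $\gamma$, and each pair has mass at most $\gamma/(8N_0)$. For $N\le N_0$, inequality~\eqref{eq:mass} gives a gap of at least $\gamma/2$, for every choice of the signs $\sigma$.

\medskip\noindent\textbf{Part (c).}
Write $F_\sigma$ for the ensemble of part (b) with signs $\sigma$. For a function $G$, let $\Sigma_G=\{\sigma:\osc(F_\sigma-G)<\gamma/4\}$. If $\sigma,\sigma'\in\Sigma_G$, then $\osc(F_\sigma-F_{\sigma'})<\gamma/2$. By Lemma~\ref{lem:riesz}, this oscillation is at least twice the mass of the pairs on which $\sigma$ and $\sigma'$ differ. That mass is therefore below $\gamma/4$.

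If $\Sigma_G$ is nonempty, fix $\sigma'\in\Sigma_G$ and draw $\sigma$ uniformly at random. The mass of disagreement is a sum of independent terms with values in $\{0,\mu_{t,R}\}$. Its mean is $\gamma/2$, and $\sum\mu_{t,R}^2\le\gamma^2/(8N_0)$. Hoeffding's inequality gives
\[
\Pbb(\sigma\in\Sigma_G)\le\exp\Big(-\frac{2(\gamma/4)^2}{\gamma^2/(8N_0)}\Big)=\ee^{-N_0}.
\]
Since $2^{N_0}\ee^{-N_0}<1$, some $\sigma$ lies outside $\Sigma_G$ for every $G$ in the family. The claim follows from~\eqref{eq:gamma}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Every pruning is a re-arrangement, so it suffices to prove the upper bound for prunings and the lower bound for re-arrangements.

If $E_j\le2^{-\alpha j}$ for all $j$, then $E_k+4\Gamma_{0,k}\le C2^{-\alpha k}$, where $C=1+4\sum_{l\ge1}2^{-(1/2-\alpha)l}$. Let $k$ be the smallest integer with $C2^{-\alpha k}\le\eps$. Then $2^k=O(\eps^{-1/\alpha})$ and $k=O(\log(1/\eps))$. Both $U_k$ and the pruning of Corollary~\ref{cor:main}(a) with $d=0$ have gap at most $\eps$. The smaller of the two has size at most $\min\{T,81nk\}2^k$.

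For the lower bound, let $k=\lfloor\alpha^{-1}\log_2(1/(2\eps))\rfloor\ge1$ and $T'=\min\{T,k\lfloor n/2\rfloor\}$. Take the ensemble of Theorem~\ref{thm:lower}(a) with $T'$ trees, and multiply its weights by $2^{-\alpha k}\ge2\eps$. The result belongs to the class. A re-arrangement of size $N$ with gap at most $\eps$ must satisfy $1-8N/(T'2^k)\le1/2$. Hence $N\ge T'2^k/16$, which has the stated order. \qed

\subsection{Proof of Proposition~\ref{prop:lowdim}}

Let each variable range over $\mathbb R$. Both parts use the following observation: if $F$ jumps by $c$ across $X_i=a$ and $G$ has no split at that point, then the gap of $G$ is at least $|c|$.

For (a), take $T=\lfloor N/2^j\rfloor+1$ complete search trees of depth $j+1$ and weight $1$, with all split points distinct. Let the leaf values of each tree alternate between $0$ and $1/T$ from left to right. Then $E_0=\dots=E_j=1$ and $E_{j+1}=0$. The function $F$ has $T(2^{j+1}-1)>N$ jumps of size $1/T$. Any ensemble with at most $N$ splits misses one of them, so its gap is at least $1/T\ge\frac12\min\{1,2^j/N\}$.

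For (b), let $T=\lfloor1/(4\eps)\rfloor$ and $k=\lfloor\alpha^{-1}\log_2(1/(2\eps))\rfloor$. Tree $t$ has weight $1$ and first asks whether $X_1\le t$. It then uses $k$ bisection steps to find the index $\iota(X_2)\in\{1,\dots,2^k\}$ of the slab containing $X_2$, for the cuts $1,\dots,2^k-1$. Its prediction is
\[
2\eps\,\Ibb\{X_1>t\}+\frac{2\eps}T\,\Ibb\{\iota(X_2)\text{ is odd}\}.
\]
Then $E_0=2\eps(T+1)\le1$, $E_j=2\eps\le2^{-\alpha j}$ for $1\le j\le k$, and $E_j=0$ for $j>k$.

The function $F$ jumps by $2\eps$ across each line $X_1=t$, so a pruning with gap at most $\eps$ keeps the root of every tree. It also has a jump of size $2\eps$ across $X_2=1$, and this split point occurs only on the last level of splits. A uniform pruning with gap at most $\eps$ must therefore keep all $T(2^{k+1}-1)=\Omega(\eps^{-1-1/\alpha})$ splits. \qed

\end{document}
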